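# The Complexity of Testing Axioms of Simple Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Properness, strongness, decisiveness and $k$-trade robustness are *axioms*: each is a condition on all choices of a fixed number of coalitions. We ask whether the complexity of testing axioms of simple games can be classified. Every axiom can be tested in polynomial time from the winning coalitions, the losing coalitions, or the multilinear extension. For games given by their minimal winning (or maximal losing) coalitions we prove a universality theorem. Fix any nonempty NP relation, and consider the problem of deciding whether an input has a witness accepted by a given circuit. There is an axiom whose violation reduces to this problem in polynomial time, with a converse reduction in time $n^{O(\log n)}$. In particular, testing one fixed axiom is equivalent to integer factoring under quasi-polynomial Turing reductions. The statement that every axiom is either testable in quasi-polynomial time or co-NP-complete holds if and only if all of NP is solvable in quasi-polynomial time. Finally, unless P = NP, it is undecidable which axioms can be tested in polynomial time.

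## 1 Introduction

A simple game records which groups of voters are able to pass a proposal. Whoever designs a voting system wants it to meet some requirements. Two disjoint groups should not both be able to win, a division of the assembly in two should not end in deadlock, and two winning coalitions should not both become losing by exchanging members. Each requirement speaks of a bounded number of coalitions, and must hold however they are chosen. We call such a statement an *axiom*. Equivalently, an axiom forbids finitely many games from arising when the voters group themselves into blocs. Bloc formation is studied by Taylor and Zwicker [16]. The corresponding classes of Boolean functions are studied by Ekin, Foldes, Hammer and Hellerstein [4].

Freixas, Molinero, Olsen and Serna [9] set out to classify the complexity of testing properties of simple games according to the representation. For games given by their minimal winning coalitions, they proved that properness is in P and that strongness is co-NP-complete. They conjectured that decisiveness is co-NP-complete too. However, decisiveness is a form of monotone duality [15], so it can be tested in quasi-polynomial time by the algorithm of Fredman and Khachiyan [8]. That running time was recently improved in [5]. Kobayashi, Kurita and Wasa [11] proved that duality is not in P under the Exponential Time Hypothesis.

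These results leave room for a general classification in which every axiom is either quasi-polynomial or co-NP-complete. There are precedents. Looking for a forbidden arrangement of blocs is a colouring problem with a fixed number of colours. Constraint satisfaction problems over a finite domain have a dichotomy [3,17], and the full constraint satisfaction problems of Feder and Hell [6] have a quasi-polynomial one.

Our first objective is to determine how much an axiom can express. We show that, up to quasi-polynomial reductions, axioms capture the *witness selection problem* of every NP relation (Theorem 3). Integer factoring is an example.

The second objective is to settle the classification question. Let QP be the class of problems solvable in time $2^{(\log n)^{O(1)}}$. We prove that the quasi-polynomial dichotomy holds only in the trivial case NP $\subseteq$ QP (Theorem 4). If NP $\not\subseteq$ QP, axioms also occupy infinitely many polynomial-time degrees (Theorem 5).

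The third objective concerns criteria for tractability. Unless P = NP, no algorithm recognizes the axioms that can be tested in polynomial time (Theorem 6). Table 1 collects the results.

| Axiom ↓ Input → | $(N,W)$, $(N,L)$, multilinear | $(N,W^m)$ |
|---|---|---|
| proper | P | P [9] |
| strong | P | co-NP-complete [9] |
| decisive | P | QP [8,15] |
| Theorem 3 | P | complement of any witness selection problem, up to quasi-polynomial reductions |
| Theorem 4 | P | neither in QP nor co-NP-hard, if NP $\not\subseteq$ QP |
| Theorem 6 | P | co-NP-complete if a given machine halts, in P otherwise |

**Table 1.** Complexity of testing axioms. The last column also holds for $(N,L^M)$, with the dual axioms.

Universality theorems are known for other fragments of NP, notably those of Feder and Vardi [7], and for constraint satisfaction over infinite domains [2]. The obstacle here is that an axiom cannot speak of individual players. If a game satisfies it, so does every game obtained by merging players. Thus an axiom cannot keep the players arranged as the cells of a computation table.

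We store the data in the minimal winning coalitions instead. A word is written along a path, and the axiom demands a copy of that path through every sequence of vertices. As long as enough vertices remain distinct, some copy can still be read. If too few remain, exhaustive search is polynomial in the size of the game.

The axioms we obtain are long, and are not proposed as voting principles. Standard notions of complexity theory can be found in [14]. Reductions are many-one unless stated otherwise, and logarithms are in base 2.

## 2 Recognizing forbidden quotients

**Definition 1.** A *simple game* is a pair $(N,W)$, where $N$ is a finite set of players and $W$ is a family of subsets of $N$ that is closed under supersets, with $N\in W$ and $\emptyset\notin W$.

The members of $W$ are the *winning* coalitions, and the other subsets form the family $L$ of *losing* coalitions. We write $W^m$ for the minimal members of $W$ and $L^M$ for the maximal members of $L$. A game is in *winning*, *losing*, *minimal winning* or *maximal losing form* when $N$ and the corresponding family are listed. It is in *multilinear form* when we list $N$ and the nonzero terms of its multilinear extension [13]. This is the multilinear polynomial that agrees with the indicator function of $W$ on $\{0,1\}^N$.

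**Definition 2.** An *axiom* is a sentence $\forall S_1,\dots,S_k\subseteq N:\ \Psi$, where $\Psi$ is a Boolean combination of statements $t\in W$ and $t=\emptyset$. Each term $t$ is built from $S_1,\dots,S_k$ by union, intersection and complement.

For instance, strongness is the axiom $\forall S:\ S\in W\vee N\setminus S\in W$. A finite conjunction of axioms is an axiom. Each fixed axiom $\varphi$ defines a problem in co-NP.

> Name: Is-$\varphi$
> Input: A simple game $\Gamma$.
> Question: Is $\varphi$ true in $\Gamma$?

**Definition 3.** Given a surjection $\kappa:N\to\{1,\dots,k\}$, the *quotient* of $(N,W)$ is the game on $\{1,\dots,k\}$ in which $T$ wins iff $\kappa^{-1}(T)\in W$. The sets $\kappa^{-1}(i)$ are the *blocs*.

Coalitions $S_1,\dots,S_k$ divide $N$ into at most $2^k$ blocs. Hence an axiom with $k$ variables fails in a game iff it fails in a quotient with at most $2^k$ players. Conversely, the absence of a given quotient is an axiom. So axioms define exactly the classes with finitely many forbidden quotients.

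**Theorem 1.** *For every axiom $\varphi$, the* Is-$\varphi$ *problem belongs to* P *when the game is given in winning, losing or multilinear form.*

*Proof.* It is enough to detect a fixed quotient $G$ with $k$ players. We try all choices of one representative for each bloc.

From $W$ or $L$, both $W^m$ and $L^M$ can be computed in polynomial time [9, Lemma 4]. For each winning coalition $T$ of $G$, choose a member of $W^m$ that is to be contained in $\kappa^{-1}(T)$. For each losing $T$, choose a member of $L^M$ that is to contain $\kappa^{-1}(T)$. There are polynomially many choices. Each gives every player a list of permitted blocs, and it succeeds iff no list is empty.

Now let $g$ be the multilinear extension. The number of suitable maps is
$$\sum_\kappa\ \prod_{T\text{ wins in }G}g(\kappa^{-1}(T))\prod_{T\text{ loses in }G}\bigl(1-g(\kappa^{-1}(T))\bigr),$$
where $\kappa$ respects the representatives. The product of these $2^k$ factors expands into polynomially many terms. Each term is an integer times the indicator that every player is sent into a certain list. Its sum over $\kappa$ is that integer times the product of the list sizes. □

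From now on games are given in minimal winning form. Everything transfers to maximal losing form by duality. The minimal winning coalitions of the dual game $\{S:N\setminus S\notin W\}$ are the complements of the members of $L^M$, and an axiom is dualized by replacing each $t\in W$ with $N\setminus t\notin W$.

## 3 Computing with minimal winning coalitions

Let $H\subseteq V^3$ be a set of triples, possibly with repeated entries. We call $H$ *splittable* if some map $V\to\{0,1\}$ is constant on no triple. Deciding this is the NP-complete *set splitting* problem [10], which was used in [9] to prove that strongness is hard. In this section we show that an axiom can restrict set splitting to instances that carry a prescribed kind of certificate.

### 3.1 Rule systems

Fix an integer $r\ge3$ and a finite set of predicate symbols, one of which is $\mathrm{Start}$. A *fact* over a set $V$ is an expression $F(w;\bar v)$, where $F$ is a predicate symbol, $w\in\{0,1\}^*$ and $\bar v\in V^r$.

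**Definition 4.** A *rule system* is a finite set of rules
$$F(w;\bar v)\ \wedge\ F'(w';\bar v')\ \wedge\ G(w,w')\ \Longrightarrow\ \text{conclusion},$$
where $\bar v,\bar v'$ consist of $2r$ distinct variables and the conclusion has one of the forms

1. $F''(w'';\bar u)$ for some word $w''$ satisfying $K(w,w',w'')$;
2. $u_1=u_2$;
3. $(u_1,u_2,u_3)\in H$;
4. false.

The conditions $G$ and $K$ are given by deterministic machines that halt in linear space. Each $u_i$ is one of the $2r$ variables. In the first form $u_i$ may also be the symbol $*$, which stands for some element of $V$.

A *model* is a triple $(V,\mathcal F,H)$ that satisfies all rules. Here $V$ is finite and nonempty, $H\subseteq V^3$, and $\mathcal F$ is a finite set of facts that contains $\mathrm{Start}(\varepsilon;\bar v)$ for every $\bar v\in V^r$.

Thus a premise may compare words, but it may not compare elements of $V$. The rest of the section proves the following result.

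**Theorem 2.** *From a rule system one can effectively construct an axiom $\varphi$ with the following properties.*

(a) *Given a model $(V,\mathcal F,H)$ with $|V|=n$ whose words have length at most $\ell$, where $\ell\geq1$, one can construct in time $(2n)^{O(\ell)}$ a simple game that violates $\varphi$ iff $H$ is splittable.*

(b) *Given any simple game $(N,W^m)$, one can in polynomial time either decide $\varphi$, or construct a model $(V,\mathcal F,H)$ such that the game violates $\varphi$ iff $H$ is splittable. If $|V|=n$ and the longest word in $\mathcal F$ has length $\ell$, then*
$$\bigl((n-1)/3\bigr)^{\ell}\le |W^m|.$$

### 3.2 Combining several games into one

A *framed game* is a finite set of players partitioned into *sorts* $N_s$, together with families $W_\tau$ of coalitions that are closed under supersets. The indices $s$ and $\tau$ range over fixed finite sets. Sorts and families may be empty, and a family may contain $\emptyset$. Each family is given by its minimal members. Axioms for framed games may use the sorts as constants, and may use all the statements $t\in W_\tau$.

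**Lemma 1.** *From an axiom $\varphi_0$ for framed games one can effectively construct an axiom $\varphi$ for simple games such that:*

(a) *A framed game can be transformed in polynomial time into a simple game that satisfies $\varphi$ iff the framed game satisfies $\varphi_0$.*

(b) *Given a simple game, one can in polynomial time either decide $\varphi$, or construct a framed game that satisfies $\varphi_0$ iff the simple game satisfies $\varphi$. In the second case $|W_\tau^m|\le|W^m|$ for all $\tau$.*

*Proof.* Take a sufficiently long odd cycle on the vertices $0,\dots,\lambda-1$, which we call *flags*. Add two chords for each sort and one chord $e_\tau$ for each family. Choose them so that they span pairwise disjoint intervals of $\{0,\dots,(\lambda-1)/2\}$, of pairwise different lengths, all at least 2. Call this graph $\Lambda$.

A *frame* of a simple game $(N,W)$ is a partition of $N$ into cells $Q_0,\dots,Q_{\lambda-1}$ and cells $B_s$, possibly empty, such that

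- $Q_i\cup Q_{i+1}\in W$ for every $i$ modulo $\lambda$;
- $Q_a\cup Q_b\cup B_s\in W$ for both chords $\{a,b\}$ of every sort $s$.

A frame defines a framed game with sorts $B_s$. In it, $S\in W_\tau$ iff $Q_a\cup Q_b\cup S\in W$, where $e_\tau=\{a,b\}$. Let $\varphi$ say that any two frames are equal, and that the framed game of every frame satisfies $\varphi_0$. This is an axiom.

To prove (b), choose a minimal winning coalition to witness each of the constantly many conditions on a frame. Each choice gives every player a list of permitted cells. So the set of frames is a union of polynomially many products of lists, and we can decide whether it has zero, one or several elements. In the first case $\varphi$ is true, and in the last it is false. Otherwise we output the framed game of the unique frame. The minimal members of $W_\tau$ are found among the sets $E\setminus(Q_a\cup Q_b)$ with $E\in W^m$.

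To prove (a), add the flags as new players. Let the winning coalitions be the supersets of

- the edges of the cycle;
- the sets $e\cup N_s$, where $e$ is a chord of the sort $s$;
- the sets $e_\tau\cup S$, where $S\in W_\tau^m$.

Then $Q_i=\{i\}$, $B_s=N_s$ is a frame, and it defines the given framed game. We show that there is no other frame.

Every winning coalition contains an edge of $\Lambda$. If $Q_i$ contains $n_i$ flags, then $n_i+n_{i+1}\ge2$ for all $i$, while $\sum n_i\le\lambda$. All these inequalities are therefore equalities. As $\lambda$ is odd, each $Q_i$ contains exactly one flag $\pi(i)$, and the cells $B_s$ contain none.

The sequence $\pi(0),\dots,\pi(\lambda-1)$ is a Hamiltonian cycle of $\Lambda$. The inner vertices of the interval under a chord have degree two, so this cycle traverses the whole interval and cannot use the chord. Hence $\pi$ is a rotation or a reflection. It maps each chord of a sort to an edge of the same length, that is, to itself. The only nontrivial symmetry preserving $\{a,b\}$ is $i\mapsto a+b-i$, and different chords have different sums modulo $\lambda$. Thus $\pi$ is the identity.

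It follows that $N_s\subseteq Q_a\cup Q_b\cup B_s$ for both chords of $s$. These chords are disjoint, so $N_s\subseteq B_s$. This determines the frame. □

### 3.3 From rules to programs

A *program* has $d\ge2$ binary stacks, $r$ registers and finitely many states, including $\mathrm{Start}$. Each state has a finite list of instructions. A *configuration* over $V$ consists of a state, a word on each stack, and elements $v_1,\dots,v_r\in V$ in the registers.

Let $H\subseteq V^3$. A set $\mathcal T$ of configurations is *closed* for $H$ if it contains all configurations with state $\mathrm{Start}$ and empty stacks, and every $\gamma\in\mathcal T$ obeys all the instructions of its state. The instructions mean the following.

- $\mathrm{push}(j,a,p')$: pushing $a$ on stack $j$ and entering state $p'$ gives a member of $\mathcal T$.
- $\mathrm{pop}(j,p_0,p_1,p_\varepsilon)$: removing the top symbol $a$ of stack $j$ and entering $p_a$ gives a member of $\mathcal T$. If the stack is empty, we only change the state to $p_\varepsilon$.
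- $\mathrm{choose}(p_0,p_1)$: entering at least one of $p_0,p_1$ gives a member of $\mathcal T$.
- $\mathrm{join}(q,p',\mu)$: for every $\gamma'\in\mathcal T$ in state $q$, some member of $\mathcal T$ in state $p'$ has stack 2 of $\gamma'$, the other stacks of $\gamma$, and the registers prescribed by $\mu$. Here $\mu(i)$ names the register of $\gamma$ or $\gamma'$ to be copied into register $i$. If $\mu(i)=*$, register $i$ is unrestricted.
- $\mathrm{equal}$: $v_1=v_2$.
- $\mathrm{edge}$: $(v_1,v_2,v_3)\in H$.
- $\mathrm{fail}$: this instruction is never obeyed.

The predicate symbols will be among the states. We identify the fact $F(w;\bar v)$ with the configuration that has state $F$, registers $\bar v$, the word $w$ on stacks 1 and 2, and the other stacks empty.

**Lemma 2.** *From a rule system one can effectively construct a program such that:*

(a) *The facts of a model $(V,\mathcal F,H)$ with $|V|=n$ and words of length at most $\ell$, where $\ell\geq 1$, extend in time $(2n)^{O(\ell)}$ to a closed set for $H$ with stacks of height $O(\ell)$.*

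(b) *If $V$ is finite and nonempty and $\mathcal T$ is a finite closed set for $H$, then the facts in $\mathcal T$ form a model with $V$ and $H$.*

*Proof.* For each rule, give state $F$ an instruction that joins with $F'$, selects the registers $\bar u$, and enters a subroutine with its own states. The subroutine starts with $w$ and $w'$ on the first two stacks. It evaluates $G$, and if $G$ is false it stops in a state with no instructions. Otherwise, for conclusions of forms 2–4, it executes equal, edge or fail.

For a conclusion of form 1, it guesses $w''$ by repeatedly choosing to push 0, to push 1, or to finish. It then evaluates $K$ and fails if $K$ is false. If $K$ is true, it places $w''$ on stacks 1 and 2, empties the other stacks, and enters $F''$. The deterministic parts are the usual simulation of tapes by stacks, and use linear height.

For (a), add to $\mathcal F$ one run for each rule and each pair of facts with the predicates of that rule, making the guesses according to the model. The configurations whose state is a predicate symbol remain exactly those of $\mathcal F$, so the resulting set is closed. Each run has length $2^{O(\ell)}$.

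For (b), take a rule and two facts that satisfy its premise. Closure allows us to follow a run of the subroutine inside $\mathcal T$. The guessing loop ends, since it lengthens a stack at each round and $\mathcal T$ is finite. The run cannot reach fail, so it establishes the conclusion. □

We make one addition to this program. Add a *spare* stack, and a state $\mathrm{End}$ with no instructions. Give every old state, for each $j\le d$, a further instruction that starts the following loop on new states: pop a symbol from stack $j$, push it on the spare stack, and enter $\mathrm{End}$ once stack $j$ is empty. We call this *pouring*. Adding the pouring runs to the closed set preserves part (a) of Lemma 2.

### 3.4 From programs to axioms

We now define an axiom $\varphi_0$ for framed games. There is a sort $V$, and a sort $A_c$ for each *colour* $c$. The *marker colours* are $\mathrm{reg}_i$, $\mathrm{top}_j$ and $\mathrm{bot}_j$, and the *arc colours* are $(j,0)$ and $(j,1)$. Here $i$ ranges over the registers and $j$ over the stacks, including the spare one. Put
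$$A=\bigcup_c A_c,\qquad A_{(j)}=A_{(j,0)}\cup A_{(j,1)}.$$
The families are $W_{\rm tail}$, $W_{\rm head}$, $W_{\rm edge}$, and a family $W_p$ for each state $p$. The axiom is the conjunction of three groups of conditions.

**Shape conditions.**

- Every minimal member of $W_{\rm tail}$ or $W_{\rm head}$ consists of one player of $A$ and one of $V$.
- Every minimal member of $W_{\rm edge}$ consists of one player from each of $A_{\mathrm{reg}_1},A_{\mathrm{reg}_2},A_{\mathrm{reg}_3}$.
- Every minimal member of a family $W_p$ has exactly one player in each $A_{\mathrm{reg}_i}$.

We call $v\in V$ a *tail* of $\alpha\in A$ if $\{\alpha,v\}\in W_{\rm tail}$, and define *heads* in the same way. A player may have several tails or heads, or none. For a coalition $E$, let $\mathrm{tl}(E)$ and $\mathrm{hd}(E)$ be the sets of all tails and of all heads of the players in $E\cap A$. For $X\subseteq V$, let $\mathrm{out}(X)$ and $\mathrm{in}(X)$ be the sets of players with a tail in $X$ and with a head in $X$, respectively. Put $\langle X\rangle_c=A_c\cap\mathrm{out}(X)$. Let $\mathrm{reach}_j(E,X)$ be the least set $Z\supseteq X$ with
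$$\mathrm{hd}\bigl(E\cap A_{(j)}\cap\mathrm{out}(Z)\bigr)\subseteq Z.$$

**Closure conditions.** First, for all nonempty $Y,Y_1,\dots,Y_r\subseteq V$,
$$\bigcup_j\bigl(\langle Y\rangle_{\mathrm{top}_j}\cup\langle Y\rangle_{\mathrm{bot}_j}\bigr)\cup\bigcup_i\langle Y_i\rangle_{\mathrm{reg}_i}\in W_{\rm Start}.\tag{1}$$
The remaining conditions apply to every state $p$ and every $E\in W_p$. Write
$$X_j=\mathrm{tl}(E\cap A_{\mathrm{top}_j}),\qquad O_j=\mathrm{tl}(E\cap A_{\mathrm{bot}_j}),\qquad U_i=\mathrm{tl}(E\cap A_{\mathrm{reg}_i}).$$
For every stack $j$ we require
$$\mathrm{reach}_j(E,X_j)\cap O_j\neq\emptyset.\tag{2}$$
In addition, each instruction of $p$ contributes one condition.

- $\mathrm{push}(j,a,p')$: for every nonempty $Y\subseteq V$,
$$(E\setminus A_{\mathrm{top}_j})\cup\langle Y\rangle_{\mathrm{top}_j}\cup\bigl(\langle Y\rangle_{(j,a)}\cap\mathrm{in}(X_j)\bigr)\in W_{p'}.$$
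- $\mathrm{pop}(j,p_0,p_1,p_\varepsilon)$: for $a\in\{0,1\}$ put $Z_a=\mathrm{hd}(E\cap\langle X_j\rangle_{(j,a)})$ and
$$E^a=\bigl(E\setminus(A_{\mathrm{top}_j}\cup A_{(j)})\bigr)\cup\langle Z_a\rangle_{\mathrm{top}_j}\cup\bigl(E\cap A_{(j)}\cap\mathrm{out}(\mathrm{reach}_j(E,Z_a))\bigr).$$
We require that $E^0\in W_{p_0}$, or $E^1\in W_{p_1}$, or both $X_j\cap O_j\ne\emptyset$ and $E\in W_{p_\varepsilon}$.
- $\mathrm{choose}(p_0,p_1)$: $E\in W_{p_0}$ or $E\in W_{p_1}$.
- $\mathrm{join}(q,p',\mu)$: for every $E'\in W_q$, the following coalition belongs to $W_{p'}$. It consists of the players of $E'$ with a colour of stack 2, the players of $E$ with a colour of another stack, and the sets $\langle U_i'\rangle_{\mathrm{reg}_i}$. Here $U_i'=V$ if $\mu(i)=*$. Otherwise $U_i'$ is the set $U_k$, computed from $E$ or $E'$, of the register named by $\mu(i)$.
- $\mathrm{equal}$: $U_1\cap U_2\neq\emptyset$.
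- $\mathrm{edge}$: $E\cap(A_{\mathrm{reg}_1}\cup A_{\mathrm{reg}_2}\cup A_{\mathrm{reg}_3})\in W_{\rm edge}$.
- $\mathrm{fail}$: false.

**Splitting condition.** For every $Y\subseteq V$, with $Y'=V\setminus Y$,
$$\bigl(\mathrm{tl}(\mathrm{out}(Y))\cup\mathrm{hd}(\mathrm{in}(Y))\bigr)\cap Y'\ne\emptyset\quad\text{or}\quad\mathrm{out}(Y)\in W_{\rm edge}\quad\text{or}\quad\mathrm{out}(Y')\in W_{\rm edge}.\tag{3}$$

**Lemma 3.** *The conjunction of these conditions is equivalent to an axiom $\varphi_0$ for framed games. The conjunction of the shape and closure conditions can be tested in polynomial time.*

*Proof.* Let $B$ be a union of sorts. The minimal members of $W_\tau$ all have

- at least one player in $B$ iff every $S\in W_\tau$ meets $B$;
- no player in $B$ iff $S\setminus B\in W_\tau$ for every $S\in W_\tau$;
- at most one player in $B$ iff, for all $S\in W_\tau$ and $X\subseteq B$, one of $S\setminus X$ and $S\setminus(B\setminus X)$ belongs to $W_\tau$.

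So the shape conditions are axioms, and they can be tested by inspection. Assume that they hold. For $X\subseteq V$ we then have
$$Z\supseteq\mathrm{out}(X)\iff X\cup(A\setminus Z)\notin W_{\rm tail},$$
$$Z\supseteq\mathrm{tl}(E)\iff(E\cap A)\cup(V\setminus Z)\notin W_{\rm tail},$$
and likewise for $\mathrm{in}$ and $\mathrm{hd}$.

Replace each occurrence of one of these four operators by a new universally quantified variable $Z$, with the premise that $Z$ contains its value. Replace $\mathrm{reach}_j(E,X)$ by a new variable $Z\subseteq V$, with an auxiliary variable $Z'$ and the premises
$$Z\supseteq X,\qquad Z'\supseteq\mathrm{out}(Z),\qquad Z\supseteq\mathrm{hd}(E\cap A_{(j)}\cap Z').$$
Each new variable ranges over the subsets of $V$ or of $A$, as appropriate. The true values of the operators form the least solution of these premises, and every condition is monotone in those values. Hence a condition holds for the true values iff it holds for all solutions. This gives an axiom.

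Finally, the conclusions of the closure conditions are monotone in $E,E',Y,Y_1,\dots,Y_r$, since only fixed sorts are ever subtracted. It is therefore enough to check them for minimal $E,E'$ and for singletons $Y,Y_i$. This takes polynomial time. □

### 3.5 Recognizing computations

We first describe how a configuration is written as a coalition. A *placement* of a stack $a_1\cdots a_m$, with top symbol $a_m$, is a sequence $x_0,\dots,x_m$ of elements of the underlying set. A *placed configuration* $\gamma$ is a configuration with a placement for each stack. It is *clean* if the elements are distinct within each placement. Its *diagram* $D(\gamma)$ consists of the following *items*:

- $(\mathrm{reg}_i,v_i)$ for each register $i$;
- $(\mathrm{top}_j,x_m)$, $(\mathrm{bot}_j,x_0)$ and $((j,a_k),x_k,x_{k-1})$ for $1\le k\le m$, for each stack $j$.

Thus a stack is a labelled walk from its top marker to its bottom marker. A clean configuration is determined by its state and its diagram.

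*Proof of Theorem 2.* Let $\varphi$ be obtained from $\varphi_0$ by Lemma 1. By that lemma, it suffices to prove both parts for framed games and $\varphi_0$.

**(a)** Extend the model to a closed set $\mathcal T$ by Lemma 2, including the pouring runs. Take as players the elements of $V$ and all possible items over $V$, each item in the sort of its colour. An item $(c,x)$ has the single tail $x$. An item $(c,x,y)$ has the single tail $x$ and the single head $y$.

Generate $W_{\rm edge}$ by the sets $\{(\mathrm{reg}_1,x),(\mathrm{reg}_2,y),(\mathrm{reg}_3,z)\}$ with $(x,y,z)\in H$. Generate $W_p$ by the diagrams of the members of $\mathcal T$ in state $p$, under *all* placements, clean or not. The stacks have height $O(\ell)$, so this takes time $(2n)^{O(\ell)}$.

The shape conditions hold. By monotonicity, we only need to check the closure conditions for diagrams $E,E'$ and singletons $Y,Y_i$. Conditions (1) and (2) are immediate.

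For push with $Y=\{y\}$, the required coalition contains the diagram of the successor, with $y$ appended to the placement. For pop on a nonempty stack with top symbol $a$, we have $x_{m-1}\in Z_a$. Then $x_0,\dots,x_{m-1}\in\mathrm{reach}_j(E,Z_a)$, so $E^a$ contains the diagram of the successor. For pop on an empty stack, the third alternative holds. For join, the required coalition contains the diagram of the successor provided by $\mathcal T$, with the inherited placements. The conditions for choose, equal, edge and fail follow directly from the closure of $\mathcal T$.

The first alternative in (3) never holds. So (3) fails for some $Y$ iff $H$ is splittable.

**(b)** Take an arbitrary framed game. If the shape and closure conditions do not all hold, we report that $\varphi_0$ is false. Assume that they hold.

Consider the finest equivalence relation on the sort $V$ in which the tails of any one player are equivalent, and so are the heads of any one player. Let $\bar V$ be the set of classes, and let $n=|\bar V|$. If $n\le1$ we check (3) directly, so assume $n\geq 2$. Define
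$$H=\{(x,y,z)\in\bar V^3:\ \langle x\rangle_{\mathrm{reg}_1}\cup\langle y\rangle_{\mathrm{reg}_2}\cup\langle z\rangle_{\mathrm{reg}_3}\in W_{\rm edge}\}.$$
The first alternative in (3) fails exactly when $Y$ is a union of classes. For such $Y$, the shape of $W_{\rm edge}$ shows that $\mathrm{out}(Y)\in W_{\rm edge}$ iff some triple of $H$ lies within $Y$. Hence $\varphi_0$ is false iff $H$ is splittable.

A player of a marker colour that has a tail determines an item over $\bar V$. So does a player of an arc colour that has a tail and a head. For a clean configuration $\gamma$ over $\bar V$, let $C(\gamma)$ be the set of players whose item lies in $D(\gamma)$. Call $\gamma$ *live* if $C(\gamma)\in W_p$, where $p$ is its state.

*Claim 1. There are at most $|W_p^m|$ live configurations in state $p$, and they can be listed in polynomial time.*

Let $E\subseteq C(\gamma)$ be a minimal member of $W_p$. By the shape conditions, $E$ contains a marker for each register. By (2), it contains a top marker and a bottom marker for each stack, and its arcs lead from $x_m$ to $x_0$. The classes $x_0,\dots,x_m$ are distinct, so this requires an arc from $x_k$ to $x_{k-1}$ for every $k$. Thus the items of $E$ are exactly $D(\gamma)$, and $E$ determines $\gamma$. To list the live configurations, we check for each $E\in W_p^m$ whether all its players have items and these form a clean diagram.

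*Claim 2. Every configuration with state* Start *and empty stacks has a live placement. If $\gamma$ is live, then for each instruction of its state:*

- *the successor under push is live, for every new class not yet used in the placement of that stack;*
- *the successor under pop is live, and so is one of the successors under choose;*
- *some successor under join is live, for every live $\gamma'$ in state $q$;*
- *equal and edge are obeyed, and the instruction is not fail.*

The first assertion follows from (1). For the others, apply the closure conditions to $E=C(\gamma)$. We have $X_j\subseteq x_m$, $O_j\subseteq x_0$ and $U_i\subseteq v_i$.

For push, take $Y$ to be the new class. The resulting member of $W_{p'}$ is contained in $C(\gamma^+)$, where $\gamma^+$ is the successor.

For pop, $Z_a$ is empty unless $m\ge1$ and $a=a_m$. If $Z_a$ is empty, then $E^a$ has no top marker for stack $j$, so $E^a\notin W_{p_a}$ by (2). When $m=0$, the third alternative must therefore hold, as required. When $m\ge1$, the third alternative is impossible because $x_m\ne x_0$, so $E^{a_m}\in W_{p_{a_m}}$. Moreover,
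$$Z_{a_m}\subseteq x_{m-1},\qquad \mathrm{reach}_j(E,Z_{a_m})\subseteq x_0\cup\dots\cup x_{m-1}.$$
Hence $E^{a_m}\subseteq C(\gamma^+)$.

For join, use $E'=C(\gamma')$ and take a minimal member of $W_{p'}$ inside the resulting coalition. It has exactly one marker for each register. The tail classes of these markers are register values permitted by $\mu$, and they give a live successor. The remaining instructions are immediate, and the claim follows.

Let $\mathcal T$ be the set of configurations that have an old state, an empty spare stack and a live placement. By Claim 1 we can compute $\mathcal T$. Let $h\le n-1$ be the largest height of a stack in $\mathcal T$, and pour a stack of that height. By Claim 2, the $k$-th push on the spare stack may use any of $n-k$ classes. This gives $(n-1)(n-2)\cdots(n-h)$ different live configurations in state End. By Claim 1,
$$|W^m_{\rm End}|\ \ge\ (n-1)(n-2)\cdots(n-h)\ \ge\ \bigl((n-1)!\bigr)^{h/(n-1)}\ \ge\ \Bigl(\frac{n-1}{3}\Bigr)^{h}.\tag{4}$$

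If $h=n-1$, the input has size at least $(n-1)!\ge2^{n-2}$. We then decide in polynomial time whether $H$ is splittable, by trying all maps $\bar V\to\{0,1\}$.

If $h\le n-2$, every push from $\mathcal T$ has an unused class available. By Claim 2, $\mathcal T$ is then a finite closed set for $H$ and the original program. By Lemma 2, its facts form a model with $\bar V$ and $H$, which we output. Its words have length at most $h$. So (4) gives the stated bound when $n\ge4$, and the bound is trivial for smaller $n$. □

## 4 Problems on games in minimal winning form

We now apply Theorem 2 with $r=3$. Entries omitted from a fact are unused variables in a premise, and $*$ in a conclusion. A rule written with one premise has an unused Start fact as its second premise.

### 4.1 Selecting witnesses

An *NP relation* is a set $R$ of pairs of words $(x,y)$ that is decidable in polynomial time, where $|y|=p(|x|)$ for a fixed polynomial $p$. Its *witness selection problem* is the following.

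> Name: Select-$R$
> Input: A word $x$ and a Boolean circuit $\psi$ with $p(|x|)$ inputs.
> Question: Is there a word $y$ with $(x,y)\in R$ and $\psi(y)=1$?

**Theorem 3.** *For every nonempty NP relation $R$ there is an axiom $\varphi$ such that, for games in minimal winning form:*

(a) *the complement of* Is-$\varphi$ *reduces to* Select-$R$ *in polynomial time;*

(b) Select-$R$ *reduces to the complement of* Is-$\varphi$ *in time $s^{O(\log s)}$, where $s$ is the input length.*

*Proof.* Polynomial-time computations have logspace-uniform circuits of polynomial size [14]. After adding dummy gates, we obtain constants $c,m_0$ and circuits $D_m$ of binary NAND gates, for $m\ge m_0$, with the following properties.

- The nodes of $D_m$ are the words of length $m$ other than $f=0^m$. The output gate is denoted by $o$. Node types and wires can be recognized in space $O(m)$.
- There are $2^{\lfloor m/c\rfloor}$ *instance inputs* and equally many *witness inputs*.
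- $D_m$ accepts iff the instance inputs spell the code of a pair $(x,\psi)$ followed by $10\cdots0$, and the witness inputs spell $y0\cdots0$, where $(x,y)\in R$ and $\psi(y)=1$.

The code of $\psi$ lists its inputs, so there is always room for $y$.

Let $J_m$ consist of the triple $(o,o,f)$ and, for each gate $g=\mathrm{NAND}(a,b)$, the triples
$$(a,g,f),\qquad(b,g,f),\qquad(a,b,g).$$
A map $\{0,1\}^m\to\{0,1\}$ with $f\mapsto0$ splits $J_m$ iff it is an accepting evaluation of $D_m$.

Let $\varphi$ be the axiom that Theorem 2 gives for the following rules.

1. $\mathrm{Start}(w;v)\Rightarrow\mathrm{Name}(u;v)$ for some $u$ with $|u|\ge m_0$.
2. $\mathrm{Name}(w;v)\wedge\mathrm{Name}(w';v')\wedge|w|\ne|w'|\Rightarrow$ false.
3. $\mathrm{Name}(w;v)\Rightarrow\mathrm{Name}(u;*)$, where $u$ is the cyclic successor of $w$ among the words of its length.
4. $\mathrm{Name}(w;v)\wedge\mathrm{Name}(w';v')\wedge w=w'\Rightarrow v=v'$.
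5. $\mathrm{Name}(w;v)\wedge(w$ is an instance input of $D_{|w|})\Rightarrow\mathrm{Name}(u;v)$ for some $u\in\{f,o\}$.
6. $\mathrm{Name}(w;v)\wedge\mathrm{Name}(w';v')\Rightarrow\mathrm{Pair}(ww';v,v')$.
7. $\mathrm{Pair}(ab;v,v')\wedge\mathrm{Name}(g;v'')\wedge(a,b,g)\in J_{|g|}\Rightarrow(v,v',v'')\in H$.

To prove (a), apply Theorem 2(b). Whenever the answer is already known, we output a fixed instance of Select-$R$ with that answer. Both kinds of instance exist because $R$ is nonempty.

Otherwise we have a model. By rules 1–4, its Name facts define a surjection $\nu:\{0,1\}^m\to V$ for one value $m\ge m_0$. In particular $2^m\le|\mathcal F|$, which is polynomial in the size of the game. By rules 6 and 7, $\nu(J_m)\subseteq H$. For each instance input $w$, put $z_w=0$ if $\nu(w)=\nu(f)$, and $z_w=1$ otherwise. In the second case $\nu(w)=\nu(o)$, by rule 5.

A splitting of $H$ can be complemented, so we may require that it maps $\nu(f)$ to 0. Its composition with $\nu$ is then an accepting evaluation of $D_m$ with instance inputs $z$. Thus $H$ is not splittable unless $z$ encodes a pair $(x,\psi)$. If it does, construct a circuit $\psi'$ that, given $y$, does the following:

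- it evaluates $D_m$ on $z$ and $y0\cdots0$, and assigns 0 to $f$;
- it checks that these values are constant on each fibre of $\nu$;
- it checks that the induced map $V\to\{0,1\}$ splits $H$.

Then $H$ is splittable iff $(x,\psi')$ is a positive instance of Select-$R$.

To prove (b), given $(x,\psi)$, choose $m=O(\log s)$ so that its code fits in the instance inputs of $D_m$. Let $V$ consist of the words of length $m$ that are not instance inputs. Let $\nu$ fix $V$ and send each instance input to $f$ or to $o$, according as its bit is 0 or 1. Take $H=\nu(J_m)$, together with the Start facts and all facts
$$\mathrm{Name}(w;\nu(w)),\qquad\mathrm{Pair}(ww';\nu(w),\nu(w')).$$
This is a model with at most $2^m$ elements and words of length at most $2m$. Its set $H$ is splittable iff $(x,\psi)$ is a positive instance. Theorem 2(a) constructs the required game in time $2^{O(m^2)}=s^{O(\log s)}$. □

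**Corollary 1.** *There is an axiom $\varphi$ such that, for games in minimal winning form,* Is-$\varphi$ *can be solved in polynomial time with an oracle for integer factoring, and $s$-bit integers can be factored in time $s^{O(\log s)}$ with an oracle for* Is-$\varphi$.

*Proof.* Let $R$ relate each integer $x\ge2$ to a canonical padded encoding of its prime factorization. This is an NP relation, since primality is in P [1]. The witness is unique, so factoring solves Select-$R$. Conversely, circuits that read a single bit allow us to recover the witness from Select-$R$. Now apply Theorem 3. □

### 4.2 Axioms of intermediate complexity

**Theorem 4.** *For games in minimal winning form, the following statements are equivalent.*

(i) *For every axiom $\varphi$, the* Is-$\varphi$ *problem is in* QP *or is* co-NP*-complete.*

(ii) *For every axiom $\varphi$, the* Is-$\varphi$ *problem is in* QP *or is* co-NP*-hard under quasi-polynomial Turing reductions.*

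(iii) NP $\subseteq$ QP.

*Proof.* Clearly (iii) implies (i), and (i) implies (ii). Assume that (iii) fails. For a set $I$ of nonnegative integers, let $\mathrm{SAT}_I$ be the satisfiability problem for circuits whose number of inputs belongs to $I$. We choose $I$ by Ladner's delayed diagonalization [12].

Enumerate the machines and the oracle machines with quasi-polynomial clocks. Requirement $2i$ says that the $i$-th machine does not decide $\mathrm{SAT}_I$. Requirement $2i+1$ says that the $i$-th oracle machine, with oracle $\mathrm{SAT}_I$, does not decide SAT.

Put $g(0)=0$ and $I=\{m:g(m)\text{ is even}\}$. To define $g(m+1)$, run $m$ steps of an exhaustive search for an input that verifies requirement $g(m)$. This search only meets circuits with at most $m$ inputs, so it only needs the values $g(0),\dots,g(m)$. Put $g(m+1)=g(m)+1$ if it succeeds, and $g(m+1)=g(m)$ otherwise. Then $g(m)$ is computable in time polynomial in $m$.

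If $g$ stabilizes at an even value, then $I$ is cofinite, so $\mathrm{SAT}_I$ is NP-hard and also belongs to QP. If $g$ stabilizes at an odd value, then $I$ is finite, so $\mathrm{SAT}_I$ belongs to P and SAT belongs to QP. Both cases contradict our assumption. Hence all requirements are met.

Finally, $\mathrm{SAT}_I$ is polynomially equivalent to Select-$R$ for $R=\{(1^m,y):m\in I,\ |y|=m\}$. Quasi-polynomial bounds are closed under composition, so the axiom given by Theorem 3 refutes (ii). □

The size bound in Theorem 2(b) also allows us to realize some degrees exactly, with polynomial reductions in both directions. For an integer $a\ge1$, let $\mathrm{Pad}_a$ be the set splitting problem in which an instance with $n$ vertices must be padded to length at least $n^{\lceil\log n\rceil^a}$.

**Theorem 5.** *For every integer $a\ge1$ there is an axiom $\varphi_a$ such that, for games in minimal winning form,* Is-$\varphi_a$ *is polynomially equivalent to the complement of $\mathrm{Pad}_a$. None of these problems is* co-NP*-complete unless* P = NP. *If* NP $\not\subseteq$ QP, *none is in* QP *and no two are polynomially equivalent.*

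*Proof.* Use two rules. The first is $\mathrm{Start}(w;v)\Rightarrow\mathrm{Name}(w'';v)$ for some word $w''$ of the form $u\,1\,0^{|u|^a-|u|}$. The second is rule 4 above.

Any instance $(V,H)$ with $n$ vertices becomes a model when we give its vertices distinct words $u$ of length $\lceil\log n\rceil$. Theorem 2(a) then runs in time polynomial in the padded length.

Conversely, the $n$ elements of a model have different names. Some name therefore has $|u|\ge\lceil\log n\rceil-1$, and so $\ell\ge(\lceil\log n\rceil-1)^a$. By the bound in Theorem 2(b), the length $n^{\lceil\log n\rceil^a}$ is polynomial in the size of the game. We can thus pad $H$ in polynomial time. This proves the equivalence.

If $\mathrm{Pad}_a$ is NP-hard, then set splitting on $n$ vertices reduces in polynomial time to set splitting on $n^{o(1)}$ vertices. Iterating this reduction gives P = NP. If $\mathrm{Pad}_a$ reduces to $\mathrm{Pad}_b$ with $b>a$, we obtain the same shrinkage in quasi-polynomial time, and iteration gives NP $\subseteq$ QP. Finally, the padding is quasi-polynomial, so $\mathrm{Pad}_a\in$ QP also gives NP $\subseteq$ QP. □

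### 4.3 Recognizing tractable axioms

**Theorem 6.** *From a Turing machine $M$ one can effectively construct an axiom $\varphi_M$ such that, for games in minimal winning form,* Is-$\varphi_M$ *is* co-NP*-complete if $M$ halts on the empty input, and belongs to* P *otherwise. Consequently, if* P $\ne$ NP, *it is undecidable whether a given axiom can be tested in polynomial time.*

*Proof.* Use the single rule $\mathrm{Start}(w;v)\Rightarrow\mathrm{Done}(u;v)$ for some word $u$ such that $M$ halts within $|u|$ steps. This condition is decidable in linear space.

If $M$ never halts, the rule has no model. The algorithm of Theorem 2(b) must then always decide $\varphi_M$. If $M$ halts, every set splitting instance extends to a model whose words have constant length. Theorem 2(a) is then a polynomial reduction from set splitting to the complement of Is-$\varphi_M$. □

## 5 Conclusions

We have studied all the properties of simple games that are defined by finitely many forbidden quotients. In winning, losing and multilinear form, every such property can be tested in polynomial time. In minimal winning and maximal losing form, these properties capture every witness selection problem up to quasi-polynomial reductions. They admit no quasi-polynomial dichotomy unless NP $\subseteq$ QP, and no decidable criterion for tractability unless P = NP.

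Several questions are not answered here. The overhead $s^{O(\log s)}$ in Theorem 3 comes from writing each word along every possible path, and we do not know whether it can be made polynomial. We also do not know whether P $\ne$ NP alone yields an axiom of intermediate complexity. Finally, our construction does not apply to weighted games given by an integer realization $(q;w)$, and it would be interesting to determine which complexities occur for that representation.
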